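# Learning knotted trajectories via Poisson neural networks: symmetry, prediction time and distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson neural network with an invertible coordinate transformation is conjugate to an extended symplectic map. Jin, Zhang, Kevrekidis and Karniadakis showed that maps of this form can represent any unknotted periodic trajectory. We treat the remaining case, a knotted periodic trajectory in $\mathbb R^3$. Such a map can reproduce the whole orbit exactly if and only if the ratio of the time step to the period is a reduced fraction $p/q$ and the knot type has a $q$-fold rotational symmetry. We then obtain two sharp laws for approximation. For a badly approximable ratio, an invariant closed curve that follows the orbit with error $\varepsilon$ for $T$ steps needs genus of order $\sqrt{T/\varepsilon}$. For any irrational ratio, a single trajectory can be followed for all time, but this needs distortion of order $1/\varepsilon$ and is never stable. The lower bounds hold for smooth networks of every size. The matching constructions are smooth maps of the same form, not necessarily finite networks.

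**Index Terms.** Poisson neural networks, periodic knots, rotation number, valid prediction time, lower bounds.

## I. Introduction

Geometric structure is widely used to stabilize the long time predictions of learned dynamical systems. Hamiltonian neural networks [2] and SympNets [3] build in the symplectic structure of canonical coordinates. Jin, Zhang, Kevrekidis and Karniadakis [1] removed the need for such coordinates with the Poisson neural network (PNN). Its primary architecture is $\theta^{-1}\circ\Phi\circ\theta$, where $\theta$ is an invertible network [4] and $\Phi$ is an extended symplectic map. Later models learn the Poisson tensor directly [5], or accommodate compact symplectic leaves, which have no global Darboux chart [6].

The reach of PNNs extends beyond Poisson systems. By [1, Theorem 4], a periodic solution of any autonomous system also solves a Poisson system of rank two, provided that its orbit is unknotted. The proof moves the orbit into a plane. It leaves out the knotted orbits in $\mathbb R^3$, which occur in systems as familiar as the Lorenz equations [7]. For them the failure of this proof does not settle the matter. A PNN is a discrete time map, so it can preserve a curve that crosses many symplectic leaves, and it can follow data without preserving any curve.

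Topological obstructions are known for other invertible models. They limit neural ODEs [8], and a topological mismatch forces the bi-Lipschitz constant of a normalizing flow to diverge [9]. Knots obstruct certain injective flows [10], and linking numbers separate feedforward architectures [11]. Those results concern the shape of a data set. Here the shape alone is no obstacle, since the identity is a PNN that preserves every knot. The question is which motions along a knot are possible.

We prove four results for the primary architecture and a knotted periodic orbit in $\mathbb R^3$. The period is normalized to one, the time step is $h$, and the error $\varepsilon$ is below a threshold that depends only on the orbit.

1. The whole orbit can be reproduced exactly if and only if $h=p/q$ in lowest terms and the knot has a $q$-fold symmetry. For a trefoil this leaves $h=0,\frac13,\frac12,\frac23$ modulo one.
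2. A model can follow the orbit for $T$ steps along an invariant closed curve that is more knotted than the orbit. For badly approximable $h$, the least genus of this curve has order $\sqrt{T/\varepsilon}$.
3. The least distortion of $\theta$ needed to follow a single trajectory has order $1/(\varepsilon+\delta)$, where $\delta$ is the largest gap between the sampled phases. This includes infinite time horizons.
4. For irrational $h$, the initial states whose predictions follow the trajectory for all time form a nowhere dense set.

The main work lies in the first result. We show that if a diffeomorphism preserves every horizontal plane with its orientation and rotates a knot with order $q$, then the knot can be redrawn with a rigid rotational symmetry of that order. The diffeomorphism itself need not be periodic. Symmetric knots are a classical subject [12], [13]. The closest setting we know is that of Goeritz groups [14], where only one level surface is preserved. Our exchange of adjacent levels is modeled on thin position [15], and the construction for the third result uses the anti-integrable method of Aubry and Abramovici [16].

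Section II fixes the terminology, and Section III states the theorems. Section IV works out examples, and Section V is a summary. The topological tools and the proofs are collected in the appendices.

## II. Preliminaries

All maps are smooth, except for the homeomorphisms that appear in the appendices.

### A. Poisson neural networks in dimension three

In $\mathbb R^3$ the latent dimension of a PNN is two.

**Definition 1.** A *PNN map* is a map $F=\theta^{-1}\circ\Phi\circ\theta$, where $\theta$ and $\Phi$ are diffeomorphisms of $\mathbb R^3$,
$$\Phi(u,v,c)=(\Phi_c(u,v),c),$$
and each $\Phi_c$ preserves $du\wedge dv$. The invariant surfaces $\theta^{-1}(\mathbb R^2\times\{c\})$ are its *leaves*.

Every network of the primary architecture in [1] with smooth activations is a PNN map, whatever its depth, width and weights. The autoencoder architecture of [1] is not considered here.

**Definition 2.** The *distortion* of $\theta$ on a set $A\subset\mathbb R^3$ is
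$$\kappa_A(\theta)=\sup_{y\in A}\|D\theta(y)\|\cdot\sup_{y\in A}\|D\theta(y)^{-1}\|.$$

### B. Knotted trajectories

Let $\mathbb T=\mathbb R/\mathbb Z$, and write $\|s\|$ for the distance from a number $s$ to $\mathbb Z$. A periodic solution of minimal period one is an embedding $\gamma:\mathbb T\to\mathbb R^3$. Its orbit is the knot $K=\gamma(\mathbb T)$, on which the phase flow with step $h$ acts by $\gamma(s)\mapsto\gamma(s+h)$. The sampled trajectory is $x_k=\gamma(kh)$.

Fix $r>0$ so that the closed $r$-neighborhood $N$ of $K$ is an embedded normal tube. The *winding number* of a loop in $N$ is its class in $H_1(N)=\mathbb Z$. Fix $L\ge1$ with
$$|\gamma'|\le L,\qquad \|s-s'\|\le L\,|\gamma(s)-\gamma(s')|,$$
and put
$$\varepsilon_0=\min\{r/2,\ 1/(16L)\}.$$
These constants depend only on $\gamma$. We denote the Seifert genus of $K$ by $g(K)$.

**Definition 3.** A knot has a *$q$-fold symmetry* if it is isotopic to a knot that is invariant under the rotation by $2\pi/q$ about a line disjoint from it.

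Such knots are usually called $q$-periodic, but we reserve the word period for time. Every knot has a $1$-fold symmetry.

## III. Learning theory for knotted trajectories

If $K$ is trivial, some $\theta$ turns $\gamma$ into uniform motion on a horizontal round circle. Taking $\Phi$ to be a rotation gives an exact and stable model for every $h$, with one fixed $\theta$. We now measure how much of this survives for a nontrivial knot.

### A. Exact representation

**Theorem 1.** *Suppose that $K$ is a nontrivial knot.*

*(i) If a PNN map preserves a smooth closed curve of the knot type of $K$, together with its orientation, then its rotation number on that curve is a reduced fraction $p/q$ such that $K$ has a $q$-fold symmetry.*

*(ii) A PNN map with $F(\gamma(s))=\gamma(s+h)$ for all $s$ exists if and only if $h$ is a reduced fraction $p/q$ such that $K$ has a $q$-fold symmetry.*

*Proof.* See Appendix B-A. ∎

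Edmonds [13] proved that a nontrivial knot with a $q$-fold symmetry satisfies
$$q\le 2g(K)+1. \tag{1}$$
Thus only finitely many time steps modulo one are possible, and fine sampling is always excluded.

**Corollary 1.** *If $K$ is nontrivial and $0<h<1/(2g(K)+1)$, then no PNN map agrees with the phase flow on $K$.*

### B. Prediction along a learned closed curve

A model may preserve a closed curve close to $K$ instead of $K$ itself.

**Definition 4.** An embedding $\beta:\mathbb T\to\mathbb R^3$ is an *$(\varepsilon,T)$-cycle* of $F$ if $F$ preserves $\beta(\mathbb T)$ and
$$|F^k(\beta(s))-\gamma(s+kh)|\le\varepsilon\qquad(s\in\mathbb T,\ 0\le k\le T).$$
Let $G(\varepsilon,T)$ be the least genus of an $(\varepsilon,T)$-cycle of any PNN map.

Let $Q(\eta)$ be the least $q\ge1$ such that $|h-p/q|\le\eta$ for some integer $p$. Recall that $h$ is *badly approximable* if there is $b>0$ with $|h-p/q|\ge b/q^2$ for all fractions $p/q$.

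**Theorem 2.** *Suppose that $K$ is nontrivial, $0<\varepsilon\le\varepsilon_0$, and $T$ is a positive integer. Then*
$$\frac{Q(2L\varepsilon/T)-1}{2}\ \le\ G(\varepsilon,T)\ \le\ g(K)\,Q\Big(\frac{\varepsilon}{2LT}\Big).$$
*If $h$ is badly approximable, then $G(\varepsilon,T)\asymp\sqrt{T/\varepsilon}$, with constants depending only on $\gamma$ and $h$.*

*Proof.* See Appendix B-B. ∎

For badly approximable $h$, the valid prediction time along a learned curve of genus $G$ is therefore $O(\varepsilon G^2)$, regardless of network size. To predict for longer in this way, the model must tie knots that are absent from the data.

### C. Prediction of a single trajectory

Next we drop the invariant curve and ask only that the prediction started at $x_0$ be accurate. The obstruction is then the following.

**Lemma 1.** *Suppose that $K$ is nontrivial and $P$ is a leaf of a PNN map. Every loop in $P\cap\operatorname{int}N$ has winding number zero.*

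*Proof.* After a small homotopy in $P\cap\operatorname{int}N$, the image of the loop under $\theta$ is a planar polygon. As a cycle, it is a sum of simple closed polygons contained in it. Each of these bounds a planar disc, so its preimage is a trivial knot. By fact (K) of Appendix A, that preimage has winding number zero. ∎

For $T\in\{1,2,\dots,\infty\}$, let $\delta_T$ be the length of the longest open arc of $\mathbb T$ that contains none of the phases $kh$, $0\le k\le T$. For irrational $h$ we have $\delta_\infty=0$.

**Theorem 3.** *Suppose that $K$ is nontrivial, $0<\varepsilon\le\varepsilon_0$ and $T\in\{1,2,\dots,\infty\}$. Every PNN map with*
$$|F^k(x_0)-x_k|\le\varepsilon\qquad(0\le k\le T) \tag{2}$$
*satisfies*
$$\kappa_N(\theta)\ \ge\ \frac{r}{6L(\varepsilon+\delta_T)}.$$
*Conversely, some PNN map satisfies (2) and has $\kappa_{\mathbb R^3}(\theta)\le C/(\varepsilon+\delta_T)$, where $C$ depends only on $\gamma$.*

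*Proof.* See Appendix B-C. ∎

For approximation of one sampled trajectory, the unknottedness assumption can thus be removed, even over infinite time. For finite $T$, the construction passes to any family of networks that approximates $\theta$ and $\Phi$ in $C^1$ on compact sets, as assumed in [1, Theorem 2]. The error is then at most $2\varepsilon$, and the distortion bound holds on $N$ with a larger constant.

### D. Stability

The infinite time prediction in Theorem 3 is produced by a chaotic latent map. Sensitivity to the initial state cannot be avoided.

**Theorem 4.** *Suppose that $K$ is nontrivial and $h$ is irrational. For every PNN map, the closed set*
$$\{y\in\mathbb R^3:\ |F^k(y)-x_k|\le\varepsilon_0\ \text{ for all }k\ge0\}$$
*has empty interior in every leaf. In particular, it is nowhere dense in $\mathbb R^3$.*

*Proof.* See Appendix B-D. ∎

However accurate the prediction from $x_0$ may be, arbitrarily small perturbations of $x_0$ can produce an error larger than the fixed number $\varepsilon_0$.

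One case lies between Theorems 2 and 3, and we have not decided it. It concerns following all points of $K$ without an invariant curve.

**Conjecture 1.** *If $K$ is nontrivial and $h$ is irrational, then*
$$\inf_F\ \sup_{k\ge0,\ s\in\mathbb T}|F^k(\gamma(s))-\gamma(s+kh)|>0,$$
*where the infimum is over all PNN maps.*

## IV. Examples

We apply the theorems to the trefoil
$$\gamma(s)=\big((2+\cos6\pi s)\cos4\pi s,\ (2+\cos6\pi s)\sin4\pi s,\ \sin6\pi s\big),$$
which solves any autonomous system whose vector field extends $\gamma'$.

### A. Exact time steps

The trefoil has genus one and has $2$-fold and $3$-fold symmetries. By (1) it has none of higher order. Hence it is represented exactly if and only if
$$h\in\{0,\tfrac13,\tfrac12,\tfrac23\}+\mathbb Z .$$
For $h=\frac13$ one can take $\theta$ to be the identity and $\Phi$ the rotation by $4\pi/3$ about the vertical axis.

### B. One hundred samples per period

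Let $h=1/100$ and $\varepsilon\le\varepsilon_0$. If an $(\varepsilon,T)$-cycle is itself a trefoil, its rotation number differs from $h$ by at least $1/100$. Inequality (3) in Appendix B-B gives $T\le200L\varepsilon\le12.5$. A learned curve of the correct knot type is therefore valid for at most twelve steps. One that is valid for all $T$ has a $100$-fold symmetry, and so has genus at least $50$.

### C. The golden time step

Let $h=(\sqrt5-1)/2$. This number is badly approximable, and $\delta_T\asymp1/T$. The least genus of an $(\varepsilon,T)$-cycle has order $\sqrt{T/\varepsilon}$. The least distortion needed for a single trajectory has order $\min\{T,1/\varepsilon\}$.

## V. Summary

We have studied the knotted periodic orbits excluded from the learning theory of [1], for the invertible architecture in $\mathbb R^3$. Exact representation is governed by the rotational symmetries of the knot. Approximation along an invariant curve has a cost in genus, which we determine up to constants for badly approximable time steps. Approximation of a single trajectory has a cost in distortion, which we determine up to constants for all time steps and horizons. For irrational time steps, no infinite time prediction is stable. Conjecture 1 remains open.

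## Appendix A. Facts on knots and surfaces

We use the additivity of genus under connected sum and the following consequence of Schubert's theorem on satellite knots [17].

**(K)** If $K$ is nontrivial, every tame simple closed curve in $\operatorname{int}N$ with nonzero winding number is a nontrivial knot.

From now on, homeomorphisms of the plane preserve orientation. We write $f\simeq f'$ rel $X$ if $f$ and $f'$ are joined by an isotopy that is constant on $X$. Finite graphs in the plane are tame, so regular neighborhoods and general position are available.

Let $X\subset\mathbb R^2$ be finite with $|X|\ge2$. Then $\mathbb R^2\setminus X$ has a complete hyperbolic metric of finite area. An *$X$-arc* is a simple arc or loop with its ends in $X$ and its interior outside $X$. It is *essential* unless it is a loop enclosing no point of $X$. Intersections of $X$-arcs are counted in their interiors. Every essential $X$-arc has a unique geodesic representative, and these representatives are in minimal position.

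**(S1)** (Alexander method [18, Section 2.3].) Consider two finite families of essential $X$-arcs. Suppose that within each family the arcs are pairwise nonisotopic and in minimal position, and that no three of them intersect pairwise. If the families represent the same isotopy classes, then a homeomorphism $\psi\simeq\mathrm{id}$ rel $X$ carries one family to the other.

**(S2)** ([18, Theorem 3.18].) Let $\Delta$ be a finite union of disjoint closed discs, each with at least two points of $X$ in its interior and none on its boundary. If $e$ is the identity on $\Delta$ and $e\simeq\mathrm{id}$ rel $X$, then $e\simeq\mathrm{id}$ rel $X\cup\Delta$.

**(S3)** (Thickening a graph automorphism.) Let $f$ preserve a finite planar graph $\Gamma$ and its vertex set. Suppose that $f^q$ maps every vertex and every oriented edge to itself, and that every component has a vertex whose orbit has $q$ points.

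- After an isotopy that preserves $\Gamma$ and is constant on the vertices, $f^q$ is the identity on an $f$-invariant regular neighborhood of $\Gamma$. We call this a *periodic neighborhood*. If $f^q$ is already the identity on $\Gamma$, the isotopy can be taken rel $\Gamma$.
- Suppose that $f_1,f_2$ permute the vertices and oriented edges in the same way and have periodic neighborhoods $W_1,W_2$. Then some $\psi$, isotopic to the identity rel the vertices, satisfies $\psi(W_1)=W_2$ and $\psi f_1=f_2\psi$ on $W_1$.

To see (S3), cut a regular neighborhood into a disc for each vertex and a band for each edge, and define the required map on one member of each orbit. The stabilizer of a disc acts by the rotation determined by the cyclic order of its edges. The stabilizer of a band is trivial or acts by a half-turn. Uniqueness of regular neighborhoods supplies the ambient isotopies.

**(S4)** (Kerékjártó's theorem [19].) An orientation preserving homeomorphism of the sphere of finite order is conjugate to a rotation.

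## Appendix B. Proofs for theorems

### A. Proof of Theorem 1

Suppose first that $K$ has a $q$-fold symmetry, and take a symmetric representative with vertical axis. The rotation group acts freely on this curve. Hence it has a parametrization $\beta$, with either orientation, such that $R\beta(s)=\beta(s+1/q)$ for some rotation $R$ of the group. By isotopy extension there is a diffeomorphism $\theta$ with $\theta\circ\gamma=\beta$. Then $\theta^{-1}R^p\theta$ realizes the step $p/q$.

The other direction of (ii) follows from (i), which we now prove. The plan is to cut the knot into horizontal layers and merge them, keeping the symmetry, until a single planar diagram remains.

**Step 1: Normalization.** A *level map* is a diffeomorphism of $\mathbb R^3$ that maps each horizontal plane to itself and preserves its orientation. We use the following observation twice.

$(*)$ If $\beta_t$ is an isotopy of embeddings of $\mathbb T$ whose third coordinate is independent of $t$, then some level map carries $\beta_0$ to $\beta_1$.

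Indeed, extend $\partial_t\beta_t$ to a compactly supported time dependent vector field, discard its vertical component, and integrate.

Pass to the latent coordinates. This may mirror the knot, which does not affect its symmetries. We have a level map $\Phi$, a knotted embedding $\beta$, and an orientation preserving circle diffeomorphism $\varphi$ with $\Phi\circ\beta=\beta\circ\varphi$. The third coordinate $z$ of $\beta$ satisfies $z\circ\varphi=z$. It is not constant, because a planar knot is trivial.

If the rotation number were irrational, all orbits of $\varphi$ would have the same limit set and $z$ would be constant. So the rotation number is a reduced fraction $p/q$, and we may assume $q\ge2$.

On each interval complementary to $\operatorname{Fix}(\varphi^q)$, all orbits of $\varphi^q$ converge to the same endpoint. Hence $z$ is constant on that interval. A point $s_0$ with $z'(s_0)\ne0$ is therefore interior to $\operatorname{Fix}(\varphi^q)$. Its orbit cuts $\mathbb T$ into $q$ arcs, which $\varphi$ permutes cyclically.

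Let $\omega$ equal $\varphi^{-q}$ on one of these arcs and the identity elsewhere. Then $\omega$ is smooth and $\varphi\omega$ has order $q$. The linear isotopy from the identity to $\omega$ moves points only within intervals on which $z$ is constant. By $(*)$ we may replace $\varphi$ by $\varphi\omega$. After taking a power and reparametrizing, we have
$$\Phi(\beta(s))=\beta(s+1/q).$$

Approximate $z$ by a $1/q$-periodic Morse function whose critical values on $\mathbb R/\frac1q\mathbb Z$ are distinct, and make it constant on a short interval around each critical point. This gives a $1/q$-periodic function $\tilde z$, arbitrarily $C^1$-close to $z$, whose derivative is nonzero outside those intervals.

Let $\tilde\beta$ have the horizontal coordinates of $\beta$ and the height $\tilde z$. The curves $\Phi\circ\tilde\beta$ and $\tilde\beta(\cdot+1/q)$ have the same height, and both are $C^1$-close to the embedding $\beta(\cdot+1/q)$. Linear interpolation between them is therefore an isotopy. By $(*)$ we may replace $\beta$ by $\tilde\beta$.

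The knot now consists of horizontal arcs and strictly monotone strands. Each critical level contains exactly one orbit of $q$ horizontal arcs.

**Step 2: Symmetric stacks.** A *diagram* is a finite union of arcs and closed curves in the plane, with finitely many transverse crossings away from the ends, each marked over and under. A *piece* of a diagram is a connected component of it as a subset of the plane.

A *stack* consists of finite sets $X_0,\dots,X_n\subset\mathbb R^2$ with $X_0=X_n=\emptyset$, and nonempty diagrams $D_1,\dots,D_n$. The ends of $D_i$ must be the points of $X_{i-1}\setminus X_i$, called *upper ends*, and those of $X_i\setminus X_{i-1}$, called *lower ends*. Moreover, $D_i$ must avoid $X_{i-1}\cap X_i$. The stack represents the link obtained by placing $D_i$ at height $-i$, lifting its overpasses slightly, and adding the vertical segments $X_i\times[-i-1,-i]$.

Put $\Gamma_i=D_i\cup X_{i-1}\cup X_i$. The stack is *symmetric* if there are homeomorphisms $f_1,\dots,f_n$ of the plane such that:

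(a) $f_i$ preserves $X_{i-1}$, $X_i$ and $D_i$ with its crossing data, and generates a free action of $\mathbb Z/q$ on $\Gamma_i$;

(b) $f_i\simeq f_{i+1}$ rel $X_i$ for $1\le i<n$.

Our knot is represented by a symmetric stack. Between consecutive critical levels its strands form a braid. Isotopy extension for finite sets, applied slab by slab, gives a level preserving homeomorphism of $\mathbb R^3$ that makes all the strands vertical. Conjugate $\Phi$ by it. The restrictions to the critical levels are the $f_i$, and the restrictions to the intermediate levels give (b).

If some $D_i$ is a disjoint union of two nonempty invariant diagrams, it can be split into two consecutive layers, *in either order*, with the same map $f_i$ for both. We may therefore assume that the stack is *reduced*, meaning that each $f_i$ permutes the pieces of $D_i$ transitively.

**Step 3: Superimposing two invariant graphs.**

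**Lemma 2.** *Let $q\ge2$, and let $X$ be a nonempty finite set of vertices of two finite planar graphs $\Gamma,\Gamma'$. Suppose that every component of each graph meets $X$. Let $f\simeq f'$ rel $X$ preserve $X$ and generate free actions of $\mathbb Z/q$ on $\Gamma$ and $\Gamma'$, respectively. Then there are $\psi,\psi'\simeq\mathrm{id}$ rel $X$ and $\hat f\simeq f$ rel $X$ such that*
$$\hat f\psi=\psi f\ \text{ on }\Gamma,\qquad \hat f\psi'=\psi'f'\ \text{ on }\Gamma',$$
*and $\psi(\Gamma)$ meets $\psi'(\Gamma')$ outside $X$ only in finitely many transverse crossings interior to edges.*

*Proof.* Freeness gives $|X|\ge2$. By (S3), we may assume that $\Gamma$ has a periodic neighborhood $W$, on which the action is free. Each component of $W/(\mathbb Z/q)$ is a compact surface with nonempty boundary that contains a point of $X/(\mathbb Z/q)$. It therefore has a spine whose vertices are exactly these points. Lifting the spines gives an $f$-invariant family $\mathcal A$ of disjoint $X$-arcs such that $W$ is a periodic neighborhood of $X\cup\mathcal A$.

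We enlarge $W$ to make these arcs essential and pairwise nonisotopic. An innermost inessential loop surrounds a complementary disc of $W$. Add the orbit of that disc to $W$, delete the orbit of the loop, and repeat. Next, for each family of parallel arcs, add the complementary discs between them and replace the family by a single arc in the resulting strip.

Over the added discs we make $f$ periodic by coning, which changes it by an isotopy rel $\Gamma$. Since the action on $X$ is free, the stabilizer of a strip is trivial or acts by a half-turn. The new arcs can thus be chosen invariantly. The enlarged $W$ contains $\Gamma$ and is a periodic neighborhood of the new $X\cup\mathcal A$. Construct $W'$ and $\mathcal A'$ from $\Gamma'$ in the same way.

By (S1), after conjugating $f$ and $f'$ by homeomorphisms isotopic to the identity rel $X$, we may assume that $\mathcal A$ and $\mathcal A'$ are geodesic. Let $\mathcal U$ be their union, with common arcs counted once. Among any three of its arcs, two belong to the same family and are disjoint. Also, $f$ permutes their isotopy classes, because $f\simeq f'$ rel $X$. Applying (S1) to $f(\mathcal U)$ and $\mathcal U$ gives $\hat f\simeq f$ rel $X$ that preserves $\mathcal U$.

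The map $\hat f$ permutes the oriented arcs of $\mathcal A$ as $f$ does, and those of $\mathcal A'$ as $f'$ does. So $\hat f^q$ preserves every oriented arc. It therefore fixes every crossing and preserves every oriented edge of the graph $X\cup\mathcal U$. By (S3), we may assume that this graph has a periodic neighborhood $\widehat W$.

Inside $\widehat W$ choose $\hat f$-invariant regular neighborhoods of $X\cup\mathcal A$ and of $X\cup\mathcal A'$. The second part of (S3) gives $\psi$ and $\psi'$ that carry $W$ and $W'$ equivariantly onto them.

Finally, the images of $\psi(\Gamma)$ and $\psi'(\Gamma')$ in $\widehat W/(\mathbb Z/q)$ avoid the cone points, since the actions on both graphs are free. Put these images in general position by a small isotopy of one of them, fixed on the image of $X$ and near the cone points and the boundary. Lifting this isotopy completes the proof. ∎

**Step 4: Merging layers.** Among the reduced symmetric stacks representing the knot, consider those with the least $n$. Suppose that $n\ge2$.

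Every piece has an even number of ends. This number is positive, because the knot is connected and there are at least two layers. The pieces of $D_n$ therefore have at least two upper ends, while those of $D_1$ have none. Let $j\ge2$ be the first index such that the pieces of $D_j$ have at least two upper ends. Choose the stack so that $j$ is also as small as possible. Write
$$Y=X_{j-2},\qquad X=X_{j-1},\qquad Z=X_j.$$

The pieces of $D_{j-1}$ have at most one upper end. By parity and transitivity, one of the following holds:

- every piece of $D_{j-1}$ has at least two lower ends;
- every piece of $D_{j-1}$ has exactly one lower end and one upper end.

In particular, every component of $\Gamma_{j-1}$ and of $\Gamma_j$ meets $X$. Apply Lemma 2 to these two graphs, with all ends and crossings counted as vertices. Transform the layers $i\le j-1$ by $\psi$ and the layers $i\ge j$ by $\psi'$, conjugating the maps $f_i$ accordingly. Since $\psi\simeq\psi'\simeq\mathrm{id}$ rel $X$, this preserves the knot type and conditions (a) and (b). We keep the same notation for the new stack.

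Let $D=D_{j-1}\cup D_j$, with $D_{j-1}$ passing over $D_j$ at the new crossings. Ends common to the two diagrams become interior points of $D$. Replacing the two layers by the single layer $D$, between $Y$ and $Z$, does not change the knot type. The map $\hat f$ satisfies (a) for this layer.

For (b) we must show that
$$\hat f\simeq f_{j-1}\ \text{ rel }Y,\qquad \hat f\simeq f_j\ \text{ rel }Z.$$
The map $e=\hat f^{-1}f_{j-1}$ fixes $\Gamma_{j-1}$ pointwise, and $e\simeq\mathrm{id}$ rel $X$. In each piece of $D_{j-1}$ choose a tree containing all its ends. Let $\Delta$ be a union of disjoint disc neighborhoods of these trees, avoiding $X\cap Y$. After an isotopy rel $X\cup Y$, the map $e$ is the identity on $\Delta$.

In the first case above, each disc contains at least two points of $X$. Then (S2) gives $e\simeq\mathrm{id}$ rel $X\cup\Delta$, and this set contains $Y$. In the second case, each disc contains one point of $X$ and one of $Y$. A homeomorphism supported in $\Delta$ carries $X$ to $Y$ and commutes with $e$, so again $e\simeq\mathrm{id}$ rel $Y$. The pieces of $D_j$ have at least two ends in $X$, so the argument of the first case also gives $\hat f\simeq f_j$ rel $Z$.

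The merged stack is thus symmetric. If $D_{j-1}$ and $D_j$ intersect, the pieces of $D$ form a single orbit. We then have a reduced stack with $n-1$ layers, contrary to the choice of $n$. If they are disjoint, split $D$ again with $D_j$ on top. This gives a reduced stack with $n$ layers in which the pieces of layer $j-1$ have at least two upper ends, contrary to the choice of $j$. Hence $n=1$.

**Step 5: The symmetry.** The knot now has a connected diagram $D_1$ on which $f_1$ generates a free action of $\mathbb Z/q$ preserving the crossing data. Take a periodic neighborhood of $D_1$. Its complementary regions in $\mathbb R^2\cup\{\infty\}$ are discs. Extend the action over them by coning, with $\infty$ as the center of the outer disc.

By (S4), the resulting homeomorphism is conjugate to a rotation of the plane of order $q$. Its center is off the diagram, since the action on the diagram is free. Smoothing the quotient diagram and lifting the overpasses equivariantly produces a knot as in Definition 3. ∎

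### B. Proof of Theorem 2

Let $\beta$ be an $(\varepsilon,T)$-cycle of $F$. It is $\varepsilon$-close to $\gamma$, so it has winding number one in $N$. By (K) it is a nontrivial knot. Write $F\circ\beta=\beta\circ\varphi$. For $0\le k\le T$ we have $|\gamma(\varphi^k(s))-\gamma(s+kh)|\le2\varepsilon$, and hence
$$\|\varphi^k(s)-s-kh\|\le2L\varepsilon\le\tfrac18.$$

Thus $\varphi$ preserves orientation and has a lift $\tilde\varphi$ with $|\tilde\varphi(s)-s-h|\le2L\varepsilon$. By induction, $|\tilde\varphi^k(s)-s-kh|\le2L\varepsilon$ for $k\le T$. Indeed, at each step this quantity is at most $1/4$ by the triangle inequality, so it equals its distance to $\mathbb Z$. Taking $k=T$, the rotation number $\rho$ of $\tilde\varphi$ satisfies
$$|\rho-h|\le 2L\varepsilon/T. \tag{3}$$
By Theorem 1(i) applied to $\beta$, and by (1), $\rho$ is a fraction with denominator at most $2g(\beta)+1$. This proves the lower bound.

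For the upper bound, let $q=Q(\varepsilon/(2LT))$, and let $p/q$ be a corresponding fraction. It is reduced by the minimality of $q$. Tie $q-1$ tiny copies of the oriented knot $K$ into $\gamma$, obtaining an embedding $\beta$ with $|\beta-\gamma|\le\varepsilon/2$.

The knot type of $\beta$ is the connected sum of $q$ copies of $K$, which has genus $q\,g(K)$. It has a $q$-fold symmetry, as one sees by spacing the summands evenly around a round circle. Theorem 1(ii) gives a PNN map with $F(\beta(s))=\beta(s+p/q)$. For $k\le T$,
$$|F^k(\beta(s))-\gamma(s+kh)|\le\varepsilon/2+Lk\,|h-p/q|\le\varepsilon .$$

Finally, let $h$ be badly approximable with constant $b$. Then $Q(\eta)\ge\sqrt{b/\eta}$. For each positive integer $M$, Dirichlet's theorem gives $q\le M$ and $p$ with $|qh-p|\le1/M$. This forces $q\ge bM$, so $|h-p/q|\le1/(bM^2)$. Therefore $Q(\eta)\le\lceil(b\eta)^{-1/2}\rceil$. Together with $G\ge1$, these estimates give $G\asymp\sqrt{T/\varepsilon}$. ∎

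### C. Proof of Theorem 3

**Lower bound.** Put $\kappa=\kappa_N(\theta)\ge1$ and $\ell=3L(\varepsilon+\delta_T)$. Suppose that $\kappa\ell<r/2$. All the points $y_k=F^k(x_0)$ lie in one leaf $P$. Choose finitely many indices $k\le T$ whose phases cut $\mathbb T$ into arcs of length at most $\delta_T+\varepsilon$.

Let $k,k'$ correspond to consecutive phases. Join $y_k$ to $x_k$ by a segment, follow $\gamma$ forward to $x_{k'}$, and join $x_{k'}$ to $y_{k'}$ by a segment. This path has length at most $2\varepsilon+L(\delta_T+\varepsilon)\le\ell$. It lies in the open ball $B\subset\operatorname{int}N$ of radius $r$ about $x_k$. Hence
$$|\theta(y_k)-\theta(y_{k'})|\le\ell\,\sup_N\|D\theta\|.$$

Now pull back by $\theta$ the straight segment from $\theta(y_k)$ to $\theta(y_{k'})$. The resulting path lies in $P$ and starts within $r/2$ of $x_k$. Any initial part of it contained in $B$ has length at most $\kappa\ell<r/2$, so it never leaves $B$.

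The two paths from $y_k$ to $y_{k'}$ are homotopic in $B$. Concatenating the pulled-back segments therefore gives a loop in $P\cap\operatorname{int}N$ of winding number one. This contradicts Lemma 1. So $\kappa\ell\ge r/2$, which is the stated bound.

**Upper bound.** The latent map is supplied by the following form of the anti-integrable construction [16].

**Lemma 3.** *For every sequence $a_0,a_1,\ldots\in[0,1]$ and every integer $M\ge1$, there is a symplectic diffeomorphism $\Psi$ of $\mathbb R^2$ with $|\Psi^k(0,a_0)-(0,a_k)|\le10/M$ for all $k\ge0$.*

*Proof.* Let $V(v)=5\sin(2\pi Mv)$. For $k\ge1$, let $I_k$ be the closed interval of radius $1/(4M)$ about a point of $\frac1M\mathbb Z$ nearest to $a_k$. Then $I_k\subset[-2,2]$, and $V$ maps $I_k$ bijectively onto $[-5,5]$. On $[-4,4]$ its inverse has derivative at most $1/(6\pi M)$.

With $v_0=a_0$ fixed, the map
$$(v_k)_{k\ge1}\longmapsto\big((V|_{I_k})^{-1}(v_{k-1}+v_{k+1})\big)_{k\ge1}$$
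is therefore a contraction of $\prod_k I_k$ in the supremum metric. Its fixed point satisfies $v_{k+1}=V(v_k)-v_{k-1}$ and $|v_k-a_k|\le1/M$ for $k\ge1$.

Put $v_{-1}=V(v_0)-v_1$, so that $|v_{-1}|\le7$, and define
$$\Psi(u,v)=\Big(\frac{v-v_{-1}}{M},\ V(v)-Mu-v_{-1}\Big).$$
This is a diffeomorphism with Jacobian determinant one. By induction, $\Psi^k(0,a_0)=\big((v_{k-1}-v_{-1})/M,\ v_k\big)$. The first coordinate has absolute value at most $9/M$, which proves the lemma. ∎

To construct $\theta$, we first choose an open arc $J\subset\mathbb T$ and phases $s_k\notin J$, for $0\le k\le T$, with
$$s_0=0,\qquad\|s_k-kh\|\le\varepsilon/(2L).$$
If $\delta_T\ge\varepsilon/(2L)$, let $J$ be half of a longest gap and put $s_k=kh$. Otherwise let $J$ have center $1/2$ and length $\varepsilon/(2L)$, and move each phase in $J$ to an endpoint. In both cases the length $\delta$ of $J$ satisfies
$$\frac{\varepsilon+\delta_T}{6L}\le\delta\le\frac12 .$$

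Choose a smooth $\lambda:\mathbb R\to\mathbb R$ that maps $(-\frac14,\frac14)$ onto a lift of $J$ and satisfies
$$\lambda(s+1)=\lambda(s)+1,\qquad\delta\le\lambda'\le3,\qquad|\lambda(s)-s|\le2 .$$
Fix coordinates $(s,w)\in\mathbb T\times D^2$ on $N$ in which $\gamma(s)=(s,0)$. Fix also a cutoff $\chi:D^2\to[0,1]$ with $\chi(0)=1$ that vanishes near $\partial D^2$. Define
$$\sigma(s,w)=\big(s+\chi(w)(\lambda(s)-s),\ w\big),$$
and extend it by the identity to a diffeomorphism of $\mathbb R^3$.

In the tube coordinates, the Jacobian matrix of $\sigma$ has uniformly bounded entries and determinant $1-\chi+\chi\lambda'\ge\delta$. Thus $\|D\sigma\|\le C_1$ and $\|(D\sigma)^{-1}\|\le C_1/\delta$ on $\mathbb R^3$. Here and below the constants depend only on $\gamma$.

All smooth arcs in $\mathbb R^3$ are ambient isotopic. So we can fix a compactly supported diffeomorphism $\theta_0$ that carries $\gamma([\frac14,\frac34])$ onto $\{0\}\times[0,1]\times\{0\}$. Put $\theta=\theta_0\circ\sigma^{-1}$. Then $\theta^{-1}$ is $C_2$-Lipschitz and $\kappa_{\mathbb R^3}(\theta)\le C_3/\delta$, which is the required distortion bound.

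Since $s_k\notin J$, we have $\theta(\gamma(s_k))=(0,a_k,0)$ with $a_k\in[0,1]$. If $T$ is finite, extend this sequence by zeros. Apply Lemma 3 with $M\ge20C_2/\varepsilon$, and let $\Phi(u,v,c)=(\Psi(u,v),c)$. Because $s_0=0$, for $0\le k\le T$ we obtain
$$|F^k(x_0)-x_k|\le\frac{10C_2}{M}+|\gamma(s_k)-\gamma(kh)|\le\varepsilon .\qquad∎$$

### D. Proof of Theorem 4

Suppose that the set contains an open disc $U$ of a leaf $P$, and put $U_k=F^k(U)\subset P\cap\operatorname{int}N$. The sets $\theta(U_k)$ have the same positive area and lie in a bounded part of a plane. So for each $d\ge1$ the sets $U_0,U_d,U_{2d},\dots$ are not pairwise disjoint. Since $F$ is injective, $U_0$ meets $U_{id}$ for some $i\ge1$.

Fix $n\ge1$ with $U_0\cap U_n\neq\emptyset$. By the same argument, $U_0\cap U_{mn}\ne\emptyset$ for arbitrarily large $m$.

Let $\pi:N\to\mathbb T$ assign to each point the parameter of the nearest point of $K$. For $y\in U_k$ we have $|\gamma(\pi(y))-x_k|\le2\varepsilon_0$, so $\|\pi(y)-kh\|\le1/8$. Hence $\pi$ has a continuous lift $\pi_k:U_k\to\mathbb R$ with $|\pi_k-kh|\le1/8$.

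For every $i\ge0$ the set $U_{in}\cap U_{(i+1)n}$ is nonempty. On it, $\pi_{(i+1)n}-\pi_{in}$ is an integer within $1/4$ of $nh$. There is only one such integer, which we call $p$.

Take $y\in U_0\cap U_{mn}$. Each $U_k$ is path connected, so there is a loop based at $y$ that runs successively through $U_0,U_n,\dots,U_{mn}$. Along it, the functions $\pi_{in}-ip$ fit together to a continuous lift of $\pi$. Its winding number is therefore
$$\pi_{mn}(y)-mp-\pi_0(y),$$
which is within $1/4$ of $m(nh-p)$. As $h$ is irrational, this is nonzero for large $m$. The loop lies in $P\cap\operatorname{int}N$, contradicting Lemma 1. ∎
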